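# Limits of Big-M constants in exhaustive cross-validated model selection on Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract** Kreber (2019) minimizes the $m$-fold cross-validation error of a linear regression over all subsets of $p$ regressors by a mixed-integer program, and derives Big-M constants to speed up its solution. We ask how much any choice of constants can achieve. We study Gaussian data with $n\gg p$ observations, a fixed number of folds and of true predictors, no ridge term and no cardinality bound. Effort is measured by the smallest branch-and-bound tree that branches on single variables, and all results hold with high probability.

For independent regressors and $n\ll p^2$, this tree has $e^{(\theta_m+o(1))p}$ leaves for every choice of constants that is valid for all subsets. The rate $\theta_m$ is explicit, equals the rate of plain logical constraints, and is not lowered by the perspective reformulation. For ten folds the tree has more than $1.69^p$ leaves. The order $p^2$ is sharp: for $n\gg p^2$, once the true predictors are fixed, the best constants and the perspective reformulation give subexponential trees. For correlated regressors with eigenvalues bounded away from zero, $m\ge6$ and $n\ll p^2/\ln p$, we prove the lower bound $2^{(1-4.2/(m-1))p}$ for all valid constants.

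**Keywords** Cross-Validation · Subset Selection · Big-M Formulation · Branch-and-Bound · Lower Bounds

## 1 Introduction

Let $y=\mathbf X\beta^0+\epsilon$ be a linear model with design matrix $\mathbf X\in\mathbb R^{n\times p}$ and sparse coefficients $\beta^0$. The cross-validation subset selection of Kreber (2019) and Takano and Miyashiro (2020) picks, among all $2^p$ subsets of regressors, one with the smallest cross-validation error.

Split the observations into $m$ folds. Write $\mathbf X^{(l)},y^{(l)}$ for fold $l$ and $\bar{\mathbf X}^{(l)},\bar y^{(l)}$ for the remaining data. Without ridge term and cardinality bound, the problem reads

$$
\begin{aligned}
\min\quad&\frac1m\sum_{l=1}^m\|\mathbf X^{(l)}\beta^{(l)}-y^{(l)}\|^2\\
\text{s.t.}\quad&\beta^{(l)}_j\in z_j\mathcal L_j^l,\\
&(\bar{\mathbf X}_j^{(l)})^\top(\bar{\mathbf X}^{(l)}\beta^{(l)}-\bar y^{(l)})\in(1-z_j)\mathcal M_j^l\qquad(j\in[p],\ l\in[m]),\\
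&z\in\{0,1\}^p.
\end{aligned}\tag{Q}
$$

The endpoints of the intervals $\mathcal L_j^l$ and $\mathcal M_j^l$ are the Big-M constants.

### 1.1 Model constants for (Q)

With *logical constraints* no constants are needed. The equation belonging to $z_j=0$ or $z_j=1$ is imposed once $z_j$ is fixed, and nothing is imposed before. To strengthen this relaxation, Kreber (2019, Theorems 3.7 and 3.8) uses

$$
\mathcal L_j^l=\sqrt{G_j^{(l)}C^{(l)}}\,[-1,1],\qquad
\mathcal M_j^l=\|\bar{\mathbf X}_j^{(l)}\|\sqrt{C^{(l)}}\,[-1,1]-(\bar{\mathbf X}_j^{(l)})^\top\bar y^{(l)}.\tag{1}
$$

Here $C^{(l)}$ bounds the squared norm of the fitted training values over all subsets, and $G_j^{(l)}$ bounds the $j$-th diagonal entry of the inverse training Gram matrix. We use only these two properties. Kreber observes that best subset selection is often still faster, and expects that the efficiency of his method can be improved considerably. The natural first attempt is to find better constants.

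### 1.2 Known limits of Big-M formulations

Kleinert et al. (2020) show that verifying Big-M constants in bilevel optimization is hard in the worst case. This leaves open whether the best constants would help if they were available. Exponential lower bounds for branch-and-bound are known for linear integer programs (Chvátal 1980; Dey et al. 2023) and for constructed quadratic programs with indicators (Xu et al. 2026). Le Bodic and Nemhauser (2017) analyze trees in a model where each variable improves the bound by fixed amounts. That model does not describe (Q), since every constraint on a normal equation involves all regressors. We know of no earlier lower bound on the tree size of (Q).

### 1.3 Contribution

We consider Gaussian data with $n\gg p$ and a fixed number of folds and of true predictors. The true predictors are included from the start, which only helps the solver. Let $\tau$ be the least number of leaves of a tree that branches on single variables and proves optimality.

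- For independent regressors we find the limit in probability of $(\ln\tau)/p$ in the following cases (Theorems 3.7 and 3.8).

  | Formulation | $p\ll n\ll p^2$ | $n\gg p^2$ |
  |---|---|---|
  | Logical constraints or (1), with or without perspective | $\theta_m$ | $\theta_m$ |
  | Best constants | $\theta_m$ | $\theta_m^\circ$ |
  | Best constants and perspective | $\theta_m$ | $0$ |

  Here $0<\theta_m^\circ<\theta_m$, $\theta_{10}>0.76\ln2$, and $\theta_m\to\ln2$ as $m\to\infty$. The first column of rates is our main result: **for $p\ll n\ll p^2$, the best valid constants give the same exponential rate as no constants at all.**

- For independent regressors, a different kind of bound avoids this barrier. One explicit conic inequality per fold, together with the perspective reformulation, gives $\tau=e^{o(p)}$ for all $n\gg p$ (Theorem 3.8).

- For correlation matrices with eigenvalues bounded away from zero, $m\ge6$ and $n\ll p^2/\ln p$, all valid constants give $\tau\ge2^{(1-4.2/(m-1))p}$ (Theorem 4.2). This covers the three covariance families of Kreber's simulation study.

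### 1.4 Structure

Section 2 fixes the data model and the class of algorithms. Section 3 treats independent regressors and Section 4 correlated ones. Section 5 lists what remains open.

## 2 Branch-and-bound for the cross-validation subset selection

### 2.1 Data assumptions

The following assumptions hold throughout. The rows of $\mathbf X$ are independent $N(0,\mathbf\Sigma)$ vectors, where $\mathbf\Sigma$ has unit diagonal and smallest eigenvalue bounded away from zero. The noise $\epsilon\sim N(0,\sigma^2\mathbf I)$ is independent of $\mathbf X$. The number $m\ge2$, the level $\sigma>0$ and the finitely many nonzero entries of $\beta^0$ are fixed. The folds have size $N=n/m$ and do not depend on the data. We let $p\to\infty$ and $p/n\to0$.

We put $S_0=\operatorname{supp}\beta^0$, $J=[p]\setminus S_0$ and $r=m/(m-1)$. All estimates with $O(\cdot)$ and $o(\cdot)$ hold with high probability, that is, with probability tending to one. They are uniform over the indices, subsets and nodes that occur. The letter $c$ denotes positive constants.

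We use Hoeffding's inequality and the following standard facts. For (F1) and (F2) see Vershynin (2018). Fact (F3) is due to Anderson (1955).

- (F1) The sample covariance of $N\ge p$ standard normal vectors in $\mathbb R^p$ is within $O(\sqrt{p/N})$ of $\mathbf I$ in operator norm, with probability at least $1-2e^{-p}$.
- (F2) Let $x_1,\dots,x_M$ have norms at most $L$ and pairwise distances at least $d$, and let $g$ be standard normal. Then $\max_i g^\top x_i$ has mean at least $cd\sqrt{\ln M}$. It falls $s$ below its mean with probability at most $e^{-s^2/(2L^2)}$.
- (F3) Among balls of a given radius, the centered one has the largest standard Gaussian measure.

### 2.2 Rescaling

For $u\in\mathbb R^{p\times m}$ we write $u^l$ for column $l$ and $u_j$ for row $j$. The norms $\|u\|$, $\|u\|_1$ and $\|u\|_\infty$ are entrywise, and $z\circ u$ has rows $z_ju_j$. Define

$$
\mathbf H^l=\frac{(\mathbf X^{(l)})^\top\mathbf X^{(l)}}N,\qquad
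\tilde\xi^l=\frac{(\mathbf X^{(l)})^\top\epsilon^{(l)}}{\sigma\sqrt N},
$$

and let $\bar{\mathbf H}^l$ and $\tilde\eta^l$ be their averages over the folds other than $l$. We pass to the variables

$$
u^l=\sqrt N(\beta^{(l)}-\beta^0)/\sigma,\qquad w^l=\bar{\mathbf H}^lu^l-\tilde\eta^l .
$$

Thus $w^l$ is the residual of the normal equations divided by $\sigma(m-1)\sqrt N$. For $S\subseteq[p]$, let $u(S),w(S)$ be the unique pair with $u_j=0$ for $j\notin S$ and $w_j=0$ for $j\in S$. For $S\supseteq S_0$ this is the feasible point of (Q) belonging to $S$.

Put $\mathbf T^l=(\mathbf\Sigma^{-1/2}\mathbf H^l\mathbf\Sigma^{-1/2})^{1/2}$ and $\xi^l=(\mathbf T^l)^{-1}\mathbf\Sigma^{-1/2}\tilde\xi^l$. Conditioning on $\mathbf X$ shows that $\xi$ has independent standard normal entries and is independent of $\mathbf X$. Up to the factor $\sigma^2/m$ and an additive constant, the objective is

$$
f(u)=\sum_l\|\mathbf T^l\mathbf\Sigma^{1/2}u^l-\xi^l\|^2 .
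$$

Split each row as $\xi_j=a_j+b_j$, where $a_j$ is a multiple of $\mathbf 1\in\mathbb R^m$ and $b_j\perp\mathbf 1$. Set $\eta=a-b/(m-1)$, so that $\eta^l$ is the average of the columns of $\xi$ other than $l$. By (F1), $\mathbf T^l=\mathbf I+o(1)$. Hence

$$
\|\mathbf\Sigma^{-1/2}\tilde\eta-\eta\|=o(\sqrt p),\qquad
f(u)=\|\mathbf\Sigma^{1/2}u-\xi\|^2+o(p)\ \text{ if }\|\mathbf\Sigma^{1/2}u\|=O(\sqrt p).\tag{2}
$$

Moreover, $\|\xi\|_\infty=O(\sqrt{\ln p})$ and $\sum_j\|\xi_j\|^4=O(p)$.

### 2.3 Trees and relaxations

The optimal value $f^*$ is $O(p)$, whereas a point with $\beta_j^{(l)}=0$ for some $j\in S_0$ has $f\ge cn$. A branch that excludes a true predictor is therefore pruned at once. We fix $z_j=1$ on $S_0$. After rescaling the intervals, and shifting them on $S_0$, the constraints become

$$
u_j^l\in z_j\mathcal L_j^l,\qquad w_j^l\in(1-z_j)\mathcal M_j^l.\tag{3}
$$

We call the intervals *valid* if they cut off no subset $S\supseteq S_0$. The *best constants* are the endpoints of the smallest valid intervals. The intervals (1) are valid by the Cauchy–Schwarz inequality.

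A *node* partitions $J$ into the sets $O$ and $I$, on which $z$ is fixed to $0$ and $1$, and the free set $F$. Its *bound* is the infimum of the objective subject to (3) and $z_j\in[0,1]$ on $F$. Branching fixes one free variable in both ways. We denote by $\tau$ the least number of leaves of a tree whose leaves all have bound at least $f^*$.

A lower bound on $\tau$ thus holds for every variable selection rule and every warm start. It also holds when $S_0$ is not fixed in advance, because any tree can be restricted to $z_j=1$ on $S_0$.

The objective may be replaced by a *convexification*. By this we mean a convex function $\tilde f(u,z)\ge f(u)$ that equals $f(u)$ whenever $z$ is binary and $u=z\circ u$. Examples are $f$ itself, the convex envelope described by Wei et al. (2024), and the perspective reformulation (Frangioni and Gentile 2006)

$$
f_{\rm per}(u,z)=f(u)+\min_l\lambda_{\min}(\mathbf H^l)\sum_j\left(\|u_j\|^2/z_j-\|u_j\|^2\right).
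$$

**Lemma 2.1** *Let $\|\mathbf\Sigma^{1/2}u\|=O(\sqrt p)$ and $z\in\{0,1-\zeta,1\}^p$ with $\zeta=o(1)$. If $u_j=0$ whenever $z_j=0$, then every convexification satisfies $\tilde f(u,z)\le f(u)+o(p)$.*

*Proof* We have $(u,z)=(1-\zeta)(u/(1-\zeta),\lceil z\rceil)+\zeta(0,\lfloor z\rfloor)$. By convexity,

$$
\tilde f(u,z)\le(1-\zeta)f\Big(\frac u{1-\zeta}\Big)+\zeta f(0)=f(u)+\frac\zeta{1-\zeta}\sum_l(u^l)^\top\mathbf H^lu^l.\qquad\square
$$

## 3 Bounds for the tree size with independent regressors

In this section $\mathbf\Sigma=\mathbf I$. We first count leaves in a separable model. We then bound the width of valid intervals from below and show that the coupling constraints do not change the count. Finally we treat relaxations that do change it.

### 3.1 A separable model

Let $(A_j,B_j)$, $j\in J$, be independent copies of an integrable nonnegative pair $(A,B)$ with $A\ne B$ almost surely. The *gain* of a node is $\Lambda=\sum_OA_j+\sum_IB_j$. Put $\Gamma=\sum_J\min(A_j,B_j)$, $\omega_j(t)=e^{-tA_j}+e^{-tB_j}$ and

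$$
\Theta(A,B)=\sup_{t>0}\ \mathbb E\min\left\{t\min(A,B),\ \ln(1+e^{-t|A-B|})\right\}.
$$

By the law of large numbers, uniformly for bounded $t$,

$$
t\Gamma+\sum_J\min\{0,\ln\omega_j(t)\}=p\,\mathbb E\min\left\{t\min(A,B),\ln(1+e^{-t|A-B|})\right\}+o(p).\tag{4}
$$

The exponential weights go back to Kullmann (2009), and the branching order below is the ratio rule of Le Bodic and Nemhauser (2017). We prove the form we need as a tool.

**Lemma 3.1** *Let $0\le\Delta=o(p)$.*

*i) A tree whose leaves all have gain at least $\Gamma-\Delta$ has at least $e^{(\Theta-o(1))p}$ leaves.*

*ii) There is a tree with at most $e^{(\Theta+o(1))p}$ leaves, each of which has gain at least $\Gamma+\Delta$ or no free variable.*

*Proof* i) Fix $t$. Walk down the tree, choosing $z_j=1$ with probability $e^{-tB_j}/\omega_j(t)$. A leaf is reached with probability $e^{-t\Lambda}/\prod_{O\cup I}\omega_j(t)$, which is at most $e^{-t(\Gamma-\Delta)}/\prod_J\min\{1,\omega_j(t)\}$. Now use (4).

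ii) Let $t_j$ solve $\omega_j(t)=1$, with $t_j=\infty$ if there is no solution. Number the variables by increasing $t_j$ and branch in this order until the gain reaches $\Gamma+\Delta$. For every $t>0$ there are at most $e^{t(\Gamma+\Delta)}\prod_{j\le k}\omega_j(t)$ inner nodes at depth $k$.

Fix $T$ and take $t=\min(t_k,T)$. If $t_k\le T$, the product equals $\prod_J\min\{1,\omega_j(t)\}$ and (4) applies. Otherwise $\omega_j(T)>1$ for $j>k$, so the count is at most $e^{T\Delta}\prod_J(1+e^{-T|A_j-B_j|})$. Its exponential rate tends to zero as $T\to\infty$. □

From now on let $U_j=\|a_j\|^2\sim\chi^2_1$ and $V_j=\|b_j\|^2\sim\chi^2_{m-1}$, which are independent, and let

$$
A_j=\|\xi_j\|^2=U_j+V_j,\qquad B_j=\|\eta_j-\xi_j\|^2=r^2V_j,\qquad C_j=\min_{0\le x\le1}\|x\eta_j-\xi_j\|^2 .
$$

These will be the costs of excluding, including and fractionally including regressor $j$. For fixed $p$, chi-squared limits of this kind appear in Zhang (1993). Our two rates are

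$$
\theta_m=\Theta(A,B),\qquad\theta_m^\circ=\Theta(A-C,B-C).
$$

**Lemma 3.2** *We have $0<\theta_m^\circ<\theta_m\le\ln2$ and $\theta_m\ge(1-\frac4{m-1})\ln2$. Moreover, $\theta_{10}>0.76\ln2$.*

*Proof* Since $\|x\eta_j-\xi_j\|^2=(1-x)^2U_j+(1+\frac x{m-1})^2V_j$, almost surely $C<\min(A,B)$ holds exactly if $U>V/(m-1)$. This event has probability strictly between $0$ and $1$. Hence $\theta_m^\circ>0$, and its supremum is attained because the expectation vanishes as $t\to0$ and as $t\to\infty$. At the maximizer, the integrand of $\theta_m$ is at least as large, and it is strictly larger when $C=\min(A,B)$. Both integrands are at most $\ln2$.

Let $d=|A-B|$. Since $\ln(1+e^{-td})\ge\ln2-td/2$, the integrand of $\theta_m$ is at least $\min\{\ln2,t(A+B)/2\}-td/2$. We have $A+B\ge(1+r^2)V$ and

$$
\mathbb Ed^2=2r^3+3r^2-2r=(1+r^2)^2-(r^2-r-1)^2,
$$

so $\mathbb Ed\le1+r^2$. For $x>0$, the choice $t=2\ln2/((1+r^2)x)$ gives

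$$
\frac{\theta_m}{\ln2}\ge1-\frac{1+\mathbb E(x-V)_+}x .
$$

For $x=(m-1)/2$ we have $(x-V)_+\le(V-m+1)^2/(2m-2)$, and the right side has mean $1$. For $m=10$ take $x=6$, where $\mathbb E(6-V)_+=6\,\mathbb P(\chi_9^2\le6)-9\,\mathbb P(\chi^2_{11}\le6)<0.43$. □

### 3.2 Lower bound on the model constants

Write $\bar{\mathbf H}^l=\mathbf I+\mathbf E^l$, and let $\mathbf Eu$ have columns $\mathbf E^lu^l$. By (F1), the operator norm of $\mathbf E^l$ is $O(\sqrt{p/n})$. The relevant scale is

$$
K=\frac p{\pi(m-1)\sqrt N},
$$

which tends to infinity exactly if $n=o(p^2)$. An array $x$ with $\|x\|=o(\sqrt p)$ has $\|\mathbf Ex\|_\infty=o(K)$. In particular, the finitely many rows of $\xi$ and $\eta$ in $S_0$ affect only error terms, and we omit them from sums.

**Lemma 3.3** *Let $z\in[0,1]^p$, $\|e\|=O(\sqrt p)$ and $\hat u=z\circ\eta+e$. The equation $u=z\circ(\tilde\eta-\mathbf Eu)+e$ has a unique solution. It satisfies*

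$$
w=(1-z)\circ(\mathbf Eu-\tilde\eta)+e,\qquad\|u-\hat u\|=o(\sqrt p),\qquad f(u)=\|\hat u-\xi\|^2+o(p).
$$

*In particular, $f^*=\Gamma+o(p)$.*

*Proof* The map $u\mapsto z\circ\mathbf Eu$ has norm $o(1)$. The displayed claims follow from $w=u+\mathbf Eu-\tilde\eta$ and (2). If $e=0$ and $z$ is the indicator of $S$, then the solution is $u(S)$, which gives the last claim. □

**Lemma 3.4** *Let $\varphi:\mathbb R^m\to\mathbb R$ be a fixed odd function with $|\varphi(x)|=O(\|x\|)$. For all $i,l$ and both signs,*

$$
\sum_j\left(\pm E_{ij}^l\,\varphi(\xi_j)\right)_+=\left(\frac{\mathbb E|\varphi(\xi_1)|}{\mathbb E|\eta_1^1|}+o(1)\right)K,
\qquad\sum_j(E^l_{ij})^4=O(p/n^2).
$$

*Proof* Chi-squared tail bounds give $|E^l_{ii}|=O(\sqrt{\ln p/n})$. Given column $i$ of $\mathbf X$, the entries $E_{ij}^l$ with $j\ne i$ are independent centered normal variables of variance $(1+E_{ii}^l)/((m-1)N)$. By the fourth moment inequality, the averages of their absolute values and of their fourth powers deviate from their means by a fixed fraction with probability $O(p^{-2})$. A union bound gives the second claim, and also

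$$
\sum_j|E_{ij}^l|=(1+o(1))\,p\sqrt{2/(\pi(m-1)N)}.
$$

Now condition on $\mathbf X$. The first sum in the lemma has independent terms and mean $\frac12\mathbb E|\varphi(\xi_1)|\sum_j|E_{ij}^l|$. It is sub-Gaussian with variance proxy $O(p/n)$, so its deviation is uniformly $O(\sqrt{p\ln p/n})=o(K)$. Finally, $\mathbb E|\eta^1_1|=\sqrt{2/(\pi(m-1))}$. □

**Proposition 3.5** *There is $K'=(1-o(1))K$ such that all valid intervals satisfy $\mathcal L_i^l\supseteq\tilde\eta_i^l+[-K',K']$ for $i\in[p]$ and $\mathcal M_i^l\supseteq-\tilde\eta_i^l+[-K',K']$ for $i\in J$.*

*Proof* By Lemma 3.3, the quantity $\tilde\eta_i^l-\sum_{j\in S}E_{ij}^l\eta_j^l$ equals $u_i^l(S)+o(K)$ if $i\in S$, and $-w_i^l(S)+o(K)$ if $i\notin S$. Let $S$ consist of all $j$ with $E_{ij}^l\eta_j^l>0$, or of all $j$ with $E_{ij}^l\eta_j^l<0$. By Lemma 3.4 the sum is $\pm K+o(K)$. Adding $S_0$, and adding or removing $i$, changes it by $o(K)$. □

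### 3.3 Tree size for valid constants

Even if $K\to\infty$, we cannot argue that the constraints (3) are slack. The tree may depend on the data, so the free set may be aligned with a row of $\mathbf E^l$. For $F=\{j:E_{ij}^l\xi_j^l>0\}$, the unconstrained choice $u_j=\xi_j$ on $F$ contributes $(\sqrt{m-1}+o(1))K$ to $(\mathbf Eu)_i^l$. The next lemma shows that no such alignment improves the leaf count.

**Lemma 3.6** *Fix $t,\delta>0$ and write $\omega_j=\omega_j(t)$. For every $F\subseteq J$ there is an array $v$, zero outside the rows $F$, with $\|\mathbf Ev\|_\infty\le\delta K$, $\sum_j\|v_j\|^4=O(p)$ and*

$$
\sum_{j\in F}\left(\ln\omega_j+t\|v_j-b_j\|^2\right)\le\sum_{j\in J}(\ln\omega_j)_++o(p).
$$

*Proof* Let $v$ minimize $\sum_F\|v_j-b_j\|^2$ among the arrays supported on $F$ with $\|\mathbf Ev\|_\infty\le\delta K$. Since $0$ is feasible, $\|v\|\le\|b\|=O(\sqrt p)$. The number of active constraints is therefore at most $\|\mathbf Ev\|^2/(\delta K)^2=O(1)$.

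By the KKT conditions, $b_j-v_j=\gamma_j$ on $F$, where $\gamma=\mathbf E\mu$. The multiplier $\mu$ is supported on the active constraints and has the signs of $\mathbf Ev$. Hence

$$
0\le\delta K\|\mu\|_1=\langle\gamma,v\rangle=\langle b-v,v\rangle\le\|b\|^2/4,
$$

so $\|\mu\|_1=O(\sqrt n)$. Lemma 3.4 and Minkowski's inequality give $\sum_j\|\gamma_j\|^4=O(p)$, and the same bound follows for $v$.

Since $\langle\gamma,v\rangle\ge0$, we have $\sum_F\|v_j-b_j\|^2\le\sum_F(\|b_j\|^2-\|b_j-\gamma_j\|^2)$. The left side of the claim is thus at most $\sum_J\Psi_j(\gamma_j)$, where

$$
\Psi_j(x)=\left(h(U_j,V_j)-t\|b_j-x\|^2\right)_+,\qquad h(U,V)=\ln\left(e^{-tU}+e^{-t(r^2-1)V}\right).
$$

Note that $\Psi_j(0)=(\ln\omega_j)_+$.

We show that $\mathbb E\Psi_j(x)\le\mathbb E\Psi_j(0)$ for each fixed $x\in\mathbb R^m$. Projecting $x$ onto $\mathbf 1^\perp$ does not decrease $\Psi_j$, so let $x\perp\mathbf 1$. Given $U_j$, the vector $b_j$ is standard normal in $\mathbf 1^\perp$, and

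$$
\Psi_j(x)=\int_0^\infty\mathbb 1\{h(U_j,\|b_j\|^2)>s\}\,\mathbb 1\{t\|b_j-x\|^2<s\}\,ds .
$$

As $h$ decreases in $V$, the first event describes a centered ball, possibly empty or the whole space. The second describes a ball around $x$. The probability of their intersection is at most the smaller of the two probabilities. By (F3), this minimum is largest for $x=0$. There it is attained, because the two balls are nested.

It remains to pass to the data-dependent $\gamma$. Each $\Psi_j$ takes values in $[0,\ln2]$ and is Lipschitz with constant $2\sqrt{t\ln2}$. Round the $O(1)$ nonzero entries of $\mu$ to multiples of $\sqrt n/p$. This changes $\gamma$ by $O(p^{-1/2})$ in norm, and hence $\sum_J\Psi_j(\gamma_j)$ by $O(1)$. Given $\mathbf X$, the rounded $\gamma$ lies in a fixed set of $p^{O(1)}$ arrays. Since $\xi$ is independent of $\mathbf X$, Hoeffding's inequality and a union bound yield $\sum_J\Psi_j(\gamma_j)\le\sum_J\Psi_j(0)+o(p)$, simultaneously for all $F$. □

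**Theorem 3.7** *Let $\mathbf\Sigma=\mathbf I$. Under the assumptions of Section 2.1, with high probability*

$$
\tau=e^{(\theta_m+o(1))p}
$$

*for every convexification and in each of the following cases:*

*i) logical constraints;*

*ii) the intervals (1);*

*iii) arbitrary valid intervals, provided $n=o(p^2)$.*

*Proof* *Upper bound.* It suffices to consider logical constraints with objective $f$. A point of a node relaxation with $f(u)\le f^*$ has $\|u\|=O(\sqrt p)$. Its rows vanish on $O$ and agree with $\tilde\eta-\mathbf Eu$ on $I$. By (2), $f(u)\ge\Lambda-o(p)$. Since $f^*=\Gamma+o(p)$, Lemma 3.1 ii) applies.

*Width of the intervals.* The lower bound in case i) follows from case ii). In cases ii) and iii) we claim that there is $R\ge K'$ with $R\to\infty$ and

$$
\mathcal L_j^l\supseteq\tilde\eta_j^l+[-R,R],\qquad\mathcal M_j^l\supseteq-\tilde\eta_j^l+[-R,R]\qquad(j\in J).\tag{5}
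$$

In case iii) take $R=K'$. In case ii), $C^{(l)}/\sigma^2$ is at least a noncentral $\chi_p^2$ variable, hence at least $p/2$, and $G_j^{(l)}\ge\|\bar{\mathbf X}_j^{(l)}\|^{-2}$. After rescaling, both intervals therefore have radius at least $c\sqrt p$. For $j\in J$ their centers are $O(\sqrt{\ln p})$, because column $j$ is independent of $y$. As $K$ and $\|\tilde\eta\|_\infty$ are $o(\sqrt p)$, (5) holds with $R$ of order $\sqrt p$.

*A random leaf.* Fix $t>0$ and a tree whose leaves have bound at least $f^*$. Walk down the tree, choosing $z_j=1$ with probability $q_j=e^{-tB_j}/\omega_j$. At the leaf reached, put $Y_j=(z_j-q_j)\eta_j$ on $O\cup I$ and $Y_j=0$ elsewhere. Each entry of $\mathbf EY$ is the final value of a martingale along the walk. The squared ranges of its increments sum to at most

$$
\sum_j(E_{ij}^l\eta_j^l)^2=O(K^2\ln p/p).
$$

By the Azuma–Hoeffding inequality, $\|\mathbf EY\|_\infty\le K/\ln p$ with probability at least $1/2$ over the walk. Consider a leaf with this property.

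*A target point.* Put $x_j=a_j-q_j\eta_j=(1-q_j)a_j+q_jb_j/(m-1)$. The signs of $a_j$ and $b_j$ can be flipped separately without changing $q_j$ or the distribution. Therefore

$$
\mathbb E|x_j^l|=\mathbb E\max\Big\{(1-q_j)|a_j^l|,\frac{q_j|b_j^l|}{m-1}\Big\}
<\mathbb E\max\Big\{|a_j^l|,\frac{|b_j^l|}{m-1}\Big\}=\mathbb E|\eta_j^l| .
$$

Write the ratio of the two sides as $1-3\delta$, and take $v$ from Lemma 3.6. Define $\hat u_j=a_j+v_j$ on $F$ and $\hat u_j=z_j\eta_j$ elsewhere. On the rows $J$,

$$
\hat u=q\circ\eta+Y+\mathbb 1_F\circ x+v .
$$

By Lemma 3.4, $\|\mathbf E(q\circ\eta)\|_\infty=o(K)$, since the positive and negative parts cancel. The same lemma gives $\|\mathbf E(\mathbb 1_F\circ x)\|_\infty\le(1-3\delta+o(1))K$ for every $F$. Consequently,

$$
\|\mathbf E\hat u\|_\infty\le(1-2\delta+o(1))K,\qquad\|\hat u-\xi\|^2=\Lambda+\sum_F\|v_j-b_j\|^2+o(p).\tag{6}
$$

*A feasible point.* For $j\in F$ with $\|\hat u_j\|+\|\eta_j\|>\sqrt R$, reset $\hat u_j=0$ and put $z_j=0$. By the fourth moment bounds this moves $\hat u$ by $O(\sqrt{p/R})=o(\sqrt p)$, so (6) remains true. For the other $j\in F$ put $z_j=1-R^{-1/4}$. Then $e=\hat u-z\circ\eta$ vanishes where $z$ is binary, and $\|e\|_\infty\le\sqrt R$.

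Let $u,w$ be given by Lemma 3.3. They satisfy $u_j=0$ if $z_j=0$, and $w_j=0$ if $z_j=1$. For $j\in J$, whenever the denominators are nonzero,

$$
\Big|\frac{u_j^l}{z_j}-\tilde\eta_j^l\Big|,\ \Big|\frac{w_j^l}{1-z_j}+\tilde\eta_j^l\Big|\ \le\ (1-2\delta+o(1))K+R^{3/4}\ \le\ R .
$$

For $j\in S_0$ the term $R^{3/4}$ is absent, and the deviation is at most $K'$. By (5) and Proposition 3.5, $(u,z)$ is feasible for the relaxation of the leaf.

*Counting.* The bound of the leaf is at least $f^*$. Lemmas 2.1 and 3.3 and (6) therefore give $\Lambda+\sum_F\|v_j-b_j\|^2\ge\Gamma-o(p)$. The logarithm of the probability of reaching the leaf is

$$
\begin{aligned}
-t\Lambda-\sum_{O\cup I}\ln\omega_j
&\le-t\Gamma-\sum_J\ln\omega_j+\sum_F\left(\ln\omega_j+t\|v_j-b_j\|^2\right)+o(p)\\
&\le-t\Gamma-\sum_J\min\{0,\ln\omega_j\}+o(p),
\end{aligned}
$$

where the second line is Lemma 3.6. Such leaves carry probability at least $1/2$. As $t$ was arbitrary, (4) gives $\tau\ge e^{(\theta_m-o(1))p}$. □

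### 3.4 Stronger relaxations

We now show that the order $p^2$ in Theorem 3.7 iii) is sharp, and that a Euclidean bound succeeds where coordinatewise bounds fail. Cory-Wright and Gómez (2023) use ellipsoidal enclosures in a related way for hyperparameter tuning.

Let $S\supseteq S_0$ have indicator $z$. The difference $u'=u(S)-u(S_0)$ solves $u'=-z\circ(w(S_0)+\mathbf Eu')$. Hence all feasible points satisfy

$$
\|u^l-u^l(S_0)+z\circ w^l(S_0)\|\le\frac{\|\mathbf E^l\|_{\rm op}}{1-\|\mathbf E^l\|_{\rm op}}\,\|w^l(S_0)\|\qquad(l\in[m]).\tag{7}
$$

The unknown $\beta^0$ and $\sigma$ cancel in (7), so it can be computed from the data once $S_0$ is fixed.

**Theorem 3.8** *Let $\mathbf\Sigma=\mathbf I$ and let the assumptions of Section 2.1 hold. Use one of the following relaxations:*

*i) the best constants, provided $p^2=o(n)$;*

*ii) logical constraints together with (7);*

*iii) at each node, the convex hull of its integer feasible points $(u,z)$.*

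*Then with high probability $\tau=e^{(\theta_m^\circ+o(1))p}$ for the objective $f$, and $\tau=e^{o(p)}$ for $f_{\rm per}$.*

*Proof* Each of the relaxations implies

$$
\|u-z\circ\eta\|=o(\sqrt p).\tag{8}
$$

In case i), $\|\mathbf Eu(S)\|_\infty=O(K)=o(1)$ for all $S$, so $\mathcal L_j^l$ lies within $o(1)$ of $\tilde\eta_j^l$. In case ii), the right side of (7), $\|u(S_0)\|$ and $\|w(S_0)+\eta\|$ are all $o(\sqrt p)$. Case iii) follows from case ii).

Each relaxation contains the convex hull, so every $z$ consistent with a node occurs in it. By (2) and (8), the bound for $f$ is $\Lambda+\sum_FC_j+o(p)$. Both parts of Lemma 3.1, applied to $(A-C,B-C)$, give the first claim.

For $f_{\rm per}$ we use $\|u_j\|^2/z_j\ge2\langle u_j,\eta_j\rangle-z_j\|\eta_j\|^2$. Together with (8) and $\lambda_{\min}(\mathbf H^l)=1+o(1)$, this yields

$$
f_{\rm per}\ge\sum_J\left(\|z_j\eta_j-\xi_j\|^2+z_j(1-z_j)\|\eta_j\|^2\right)-o(p)=\sum_J\big((1-z_j)A_j+z_jB_j\big)-o(p).
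$$

Apply Lemma 3.1 ii) to $(A-\min(A,B),B-\min(A,B))$, for which $\Theta=0$. □

By case iii), as long as the objective $f$ is kept, no family of cutting planes that are valid for the feasible points of a node makes the tree subexponential.

## 4 Bounds for the tree size with correlated regressors

For general $\mathbf\Sigma$ the problem is not approximately separable. We obtain a lower bound, but not the exact rate. In this section we assume $n=o(p^2/\ln p)$.

**Lemma 4.1** *There is $R\ge cp/\sqrt n$ such that all valid intervals $\mathcal L_j^l$, $j\in[p]$, and $\mathcal M_j^l$, $j\in J$, contain $[-R,R]$.*

*Proof* Fix $j,l$, drop the fold index, and scale so that $\sigma=1$. Every event below fails with probability $O(p^{-3})$, which permits a union bound over $j$ and $l$.

Choose a family $\mathcal S$ of $e^{cp}$ sets with $S_0\setminus\{j\}\subseteq S\subseteq[p]\setminus\{j\}$ and $|S\setminus S'|\ge p/5$ for distinct members. For small $c$, a random family has this property. Let $\hat{\mathbf P}_S$ be the projection onto the training columns in $S$. Then

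$$
w_j(S)=-\frac{\bar{\mathbf X}_j^\top(\mathbf I-\hat{\mathbf P}_S)\bar\epsilon}{(m-1)\sqrt N}.
$$

We first separate the vectors $\hat{\mathbf P}_S\bar\epsilon$. If $x$ is supported on $S\setminus S'$, then

$$
\|(\hat{\mathbf P}_S-\hat{\mathbf P}_{S'})\bar{\mathbf X}x\|^2=\|(\mathbf I-\hat{\mathbf P}_{S'})\bar{\mathbf X}x\|^2\ge cn\|x\|^2 .
$$

The diagonal of $\bar{\mathbf H}$ is $1+o(1)$. By the trace bound, $\|\bar{\mathbf X}x\|^2\le3n\|x\|^2$ on a subspace of such $x$ of dimension at least $p/10$. So $\hat{\mathbf P}_S-\hat{\mathbf P}_{S'}$ has at least $p/10$ singular values bounded away from zero. Chi-squared tail bounds, after reducing the exponent in $|\mathcal S|$ if necessary, show that the vectors $\hat{\mathbf P}_S\bar\epsilon$ have pairwise distances at least $c\sqrt p$. Their norms are at most $\|\hat{\mathbf P}_{[p]\setminus\{j\}}\bar\epsilon\|=O(\sqrt p)$.

Write $\bar{\mathbf X}_j=x'+\sigma_jg$. Here $x'$ is the conditional mean given the other columns, $\lambda_{\min}(\mathbf\Sigma)\le\sigma_j^2\le1$, and $g$ is standard normal and independent of those columns and of $\bar\epsilon$. Given the design, $x'^\top(\mathbf I-\hat{\mathbf P}_S)\bar\epsilon$ is centered normal with variance $O(n)$. By Markov's inequality it is $O(\sqrt{n\ln p})$ for at least half of the sets in $\mathcal S$. This subfamily does not depend on $g$. Also $g^\top\bar\epsilon=O(\sqrt{n\ln p})$.

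By (F2), applied to $g$ and $-g$, the quantity $g^\top\hat{\mathbf P}_S\bar\epsilon$ takes values above $cp$ and below $-cp$ on the subfamily. Since $\sqrt{n\ln p}=o(p)$, the residual $w_j(S)$ takes values above $cp/\sqrt n$ and below $-cp/\sqrt n$. The same holds for $u_j(S\cup\{j\})$, which is $-w_j(S)$ divided by a Schur complement lying in $(0,\bar H_{jj}]$. □

**Theorem 4.2** *Let the assumptions of Section 2.1 hold, and let $m\ge6$ and $n=o(p^2/\ln p)$. With high probability, for all valid intervals and every convexification,*

$$
\tau\ge2^{\left(1-\frac{4.2}{m-1}\right)p}.
$$

*Proof* Take $R$ from Lemma 4.1, and put $\zeta=(\sqrt{\ln p}/R)^{1/2}$ and $\rho=\zeta R/2$. Then $\zeta\to0$ and $\rho/\sqrt{\ln p}\to\infty$.

Let $\mathbf P_S$ be the projection onto the columns $S$ of $\mathbf\Sigma^{1/2}$. The normal equations, (F1) and (2) give $\|\mathbf\Sigma^{1/2}u(S)-\mathbf P_S\eta\|=o(\sqrt p)$ for all $S$. With $D=\xi-\mathbf P_S\eta=(\mathbf I-\mathbf P_S)a+(\mathbf I+\frac1{m-1}\mathbf P_S)b$, we obtain

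$$
f(u(S))+o(p)=\|D\|^2=\|b\|^2+\|(\mathbf I-\mathbf P_S)a\|^2+(r^2-1)\|\mathbf P_Sb\|^2 .
$$

In particular, $f^*\ge\|b\|^2-o(p)$.

Now draw $S\supseteq S_0$ uniformly and independently of the data. The last two terms above sum to $(r+2)p/2+o(p)$, and $r\le1.2$. Given $\mathbf X$ and $S$, the entries of $u(S)$ and $w(S)$ are centered normal with bounded variance. Hence

$$
\|D\|^2\le f^*+1.6p+o(p),\qquad\|u(S)\|_\infty\le\rho,\qquad\|w(S)\|_\infty\le\rho.\tag{9}
$$

Let $\alpha=4.19/(m-1)$, and consider a node that is consistent with $S$ and has $|F|\ge\alpha p$. Given $S$, the node is determined by $F$. Let $W^l$ be the space of all $v\in\mathbb R^p$ such that

- $v$ vanishes on $O$,
- $\bar{\mathbf H}^lv$ vanishes on $I\cup S_0$,
- $v$ is orthogonal to the eigenvectors of $\bar{\mathbf H}^l$ with eigenvalue above $\rho$.

Since $\operatorname{tr}\bar{\mathbf H}^l\le2p$, we have $\dim W^l\ge|F|-2p/\rho$.

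Minimize $\|\mathbf\Sigma^{1/2}v-D\|^2$ subject to $v^l\in W^l$, $\|v^l\|_\infty\le\rho$ and $\|\bar{\mathbf H}^lv^l\|_\infty\le\rho$ for all $l$. By (9) and Lemma 4.1, the point $u(S)+v$ with $z_j=1-\zeta$ on $F$ is feasible for the node relaxation.

The minimizer has $\|\mathbf\Sigma^{1/2}v\|\le\|D\|=O(\sqrt p)$. Thus $\|v^l\|^2=O(p)$ and $\|\bar{\mathbf H}^lv^l\|^2=O(\rho p)$, so only $O(p/\rho)=o(p)$ inequalities are active. By convexity, the others can be dropped without changing the minimum. What remains feasible includes the subspaces $\hat W^l\subseteq W^l$ on which the active linear forms vanish. Let $\mathbf P$ be the block diagonal projection onto $\bigoplus_l\mathbf\Sigma^{1/2}\hat W^l$. By (2), (9) and Lemma 2.1, the bound of the node is at most

$$
f^*+1.6p-\|\mathbf PD\|^2+o(p).\tag{10}
$$

Given $\mathbf X$ and $S$, there are at most $2^pe^{o(p)}$ candidates for $\mathbf P$, indexed by $F$ and the active set. Each has rank at least $m\alpha p-o(p)$. The array $D$ is centered normal. Its covariance dominates the projection $\mathbf\Pi$ that centers each row, and

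$$
\operatorname{tr}(\mathbf P\mathbf\Pi)=(1-1/m)\operatorname{rank}\mathbf P\ge4.19p-o(p).
$$

Since $1+2x\ge3^x$ on $[0,1]$, each candidate satisfies

$$
\mathbb E\,e^{-\|\mathbf PD\|^2}\le\det(\mathbf I+2\mathbf P\mathbf\Pi\mathbf P)^{-1/2}\le3^{-2.095p+o(p)} .
$$

We have $\ln2+1.605<2.3<2.095\ln3$. By Markov's inequality and a union bound, all candidates have $\|\mathbf PD\|^2>1.605p$ with high probability. By (10), no node consistent with $S$ and with $|F|\ge\alpha p$ can then be a leaf.

By Fubini's theorem, with high probability over the data this conclusion holds for at least half of all $S$. These $2^{|J|-1}$ subsets lie in leaves that contain at most $2^{\alpha p}$ subsets each. Hence $\tau\ge2^{|J|-1-\alpha p}$, which exceeds the claimed bound for large $p$. □

## 5 Conclusion

For independent Gaussian regressors and $p\ll n\ll p^2$, no valid replacement of Kreber's constants lowers the exponential growth rate of the smallest branch-and-bound tree, even in combination with the perspective reformulation. With ten folds the tree has more than $1.69^p$ leaves. For the correlated designs of Theorem 4.2 it has more than $1.44^p$. For independent regressors, better constants do pay off once $n\gg p^2$. For smaller $n\gg p$, the conic inequality (7) gives the same gain.

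The results are asymptotic and do not predict running times for small $p$. They concern proofs of optimality, since a fixed relative tolerance would eventually accept the full model. Theorems 3.7 and 4.2 do not cover ridge terms, binding cardinality constraints, branching on general disjunctions, constants recomputed at each node, or inequalities that remove suboptimal subsets, such as those of Xu et al. (2026). The exact rates for $n$ of order $p^2$ and for correlated regressors remain open.
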